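# EFFICIENT DISTRIBUTED ESTIMATION BY LOCAL AVERAGING OF THE ESTIMATES, WITH PARAMETRIC MARGINALS AND UNKNOWN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study decentralized Robbins-Monro estimation when each sensor has a correct parametric model for the law of one of its own observations, and nothing else is modelled. The observations are stationary and geometrically β-mixing, with unknown dependence across sensors and over time. As in the protocol of [3], a node transmits only its current estimate, over a connected random gossip network. We change the local step: each node learns its increment by correlating its data with second differences of its own trajectory. Under smoothness, growth and identifiability conditions which allow a multimodal likelihood, all nodes converge almost surely to the true parameter. Their time averages are asymptotically normal, with the smallest covariance permitted by estimating equations that are sums of local terms. For i.i.d. or Markov observations satisfying regularity and non-degeneracy conditions, we prove that this covariance is also the local asymptotic minimax bound for a fusion center that has the same models and receives all the data.

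## 1. INTRODUCTION

A basic question in distributed estimation is whether a network that only exchanges estimates can be as accurate as a fusion center. Bianchi, Fort, Hachem and Jakubowicz [3] analyze a protocol, going back to [14], in which each node takes a Robbins-Monro step and then averages its estimate with those of some neighbours. In their statistical application the joint law of the observations is unknown, and node $i$ follows the gradient of its own log-likelihood $\log f_i(x_i;\theta)$. The network converges to the stationary points of a Kullback-Leibler divergence. The subsequent paper [2] shows that the asymptotic covariance equals that of the centralized version of the same recursion.

That recursion, however, maximizes a product likelihood. It may stop at a local maximum, and for dependent observations its variance may exceed the optimum by an arbitrarily large factor. The efficient distributed estimators of [8, 9] cover exponential families and linear models with independence across nodes and over time, and they run additional distributed recursions to learn gain matrices. In [11], local estimators are combined with optimized weights. Efficient estimation with specified marginals and unknown dependence has been studied in the centralized setting: see [4, 12] for i.i.d. vectors and [10] for Markov chains. These centralized procedures use joint samples, which no node possesses.

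We show that the communication protocol of [3] suffices for efficiency. Under the assumptions of Section 2, which include correct marginal models and geometric mixing, we obtain the following. First, every node converges to the true parameter, even if the likelihood has other local maxima. Second, every node attains the best covariance among all estimating equations made of local terms, although the optimal terms are unknown nonlinear functions. Finally, for regular non-degenerate i.i.d. or Markov observations, no centralized estimator does better in the local asymptotic minimax sense. A node uses only its own model, its own data and its own iterates. To our knowledge, no distributed estimator was known to attain this bound under nonparametric dependence.

The construction rests on two facts. The first is that the efficient estimating equation is a sum of local terms. This structure is known from [4, 10], and it also appears in multiterminal estimation [1]. The second is that, in order to improve its own term, a node only needs the covariance between its data and the *sum* of all terms. This sum drives the common trajectory, which the node sees anyway. We also borrow ridge regularization of infinitely many moment conditions [5], averaging of the iterates [13], and the use of a specification test to reject local maxima [7].

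Section 2 gives the algorithm and the assumptions. Section 3 states the convergence theorem. Section 4 compares the network with a fusion center and gives examples. Sections 5 and 6 contain the proofs.

## 2. ALGORITHM DESCRIPTION AND ASSUMPTIONS

### 2.1. Algorithm

At time $n$, node $i\in\{1,\dots,N\}$ observes $X_{n,i}$, with values in a Euclidean space. It knows a family of positive densities $f_i(\cdot\,;\theta)$, $\theta\in\mathbb R^d$, with respect to a σ-finite measure. Put $s_i(\theta;x):=\nabla_\theta\log f_i(x;\theta)$.

Enumerate the boxes with rational corners in the observation space of node $i$. Let $\phi_i(x)\in\ell^2$ be the vector whose $k$th entry is $2^{-k}$ if $x$ lies in the $k$th box, and $0$ otherwise. Thus $|\phi_i|\le1$. Define

$$\mu_i(\theta):=\int\phi_i(x)f_i(x;\theta)\,dx,\qquad G_i(\theta):=\int\phi_i(x)\nabla_\theta f_i(x;\theta)^T dx .$$

For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. The operator $K_m$ sets to zero all rows of index larger than $\lceil\log_2(m+1)\rceil$.

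Time is divided into windows. Window $m\ge1$ consists of the $2m$ times $m^2-m<n\le m^2+m$. For $n$ in this window, set

$$\gamma_n=m^{-8/5},\qquad \delta_m=m^{-1/3},\qquad \beta_m=m^{-2/3},\qquad \lambda_m=1/\log(m+2).$$

During window $m$, node $i$ keeps fixed the value $a_{m,i}:=\theta_{m^2-m,i}$, a vector $v_{m,i}\in\mathbb R^d$ and a matrix $B_{m,i}$ with $d$ columns in $\ell^2$. The initial estimates are arbitrary and deterministic, and $v_{1,i}$, $B_{1,i}$ and the jump $\kappa_{1,i}$ below are zero.

`[Local step]` With $u_{n,i}:=\phi_i(X_{n,i})-\mu_i(a_{m,i})$, node $i$ computes

$$\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_n\left(v_{m,i}+B_{m,i}^Tu_{n,i}\right).\tag{1}$$

At the first time of the window, it also adds a jump $\kappa_{m,i}$ to $\tilde\theta_{n,i}$.

`[Gossip step]` As in [3], $\theta_{n,i}=\sum_jw_n(i,j)\,\tilde\theta_{n,j}$. We write $W_n:=[w_n(i,j)]$.

`[Learning step]` This step takes place at the end of window $m$ and involves no communication. Let $\bar u_{m,i}$ and $\bar s_{m,i}$ be the averages of $u_{n,i}$ and $s_i(a_{m,i};X_{n,i})$ over the window. Let $F_{m,i}$ be the sum of the $u_{n,i}$ over the first half of the window minus their sum over the second half, and let

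$$D_{m,i}:=m^{8/5}\left(2\theta_{m^2,i}-\theta_{m^2-m,i}-\theta_{m^2+m,i}\right).$$

With $\Pi_m$ the projection onto the ball $\{|B|\le\lambda_m\}$, node $i$ sets

$$B_{m+1,i}=\Pi_{m+1}\Big[(1-\beta_m\lambda_m)B_{m,i}+\beta_mK_m\Big(\lambda_m^3G_i(a_{m,i})-\frac{F_{m,i}D_{m,i}^T}{2m}\Big)\Big],\tag{2}$$

$$v_{m+1,i}=\left(1-\delta_m/|\bar s_{m,i}|\right)_+\bar s_{m,i}.\tag{3}$$

If $m+1$ is a power of two and $|K_m\bar u_{m,i}|>\lambda_m^{1/2}$, then $\kappa_{m+1,i}$ is a fresh standard Gaussian vector. Otherwise $\kappa_{m+1,i}=0$.

The output of node $i$ is $\hat\theta_{n,i}:=n^{-1}\sum_{k\le n}\theta_{k,i}$.

The term $v_{m,i}$ is a thresholded version of the likelihood gradient used in [3], and the jumps move the network away from false maxima. Both will be shown to vanish after a finite time. Each node stores $O(d\log n)$ numbers. It needs the common clock $n$, but neither $N$ nor the graph.

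### 2.2. Model Assumptions

Write $X_n:=(X_{n,1},\dots,X_{n,N})$, and let $\mathbb 1\in\mathbb R^N$ be the vector of ones.

**A1** The matrices $W_n$ are doubly stochastic, i.i.d. and independent of $(X_n)$. Moreover, $\rho:=\|\mathbb E(W_1^TW_1)-\mathbb 1\mathbb 1^T/N\|<1$.

This form of the connectivity condition is taken from [2]. It holds for random pairwise gossip on a connected graph.

**A2** The process $(X_n)$ is strictly stationary, and its β-mixing coefficients decay geometrically. For some $\theta^\star$ and every $i$, the density of $X_{n,i}$ is $f_i(\cdot\,;\theta^\star)$.

Put $s_i^\star:=s_i(\theta^\star;X_{1,i})$ and $\mathcal I_i:=\mathbb E[s_i^\star s_i^{\star T}]$. Define $h_i(\theta):=\mathbb E\,s_i(\theta;X_{1,i})$ and

$$h:=\frac1N\sum_ih_i,\qquad V(\theta):=\frac1N\sum_i\mathbb E\log\frac{f_i(X_{1,i};\theta^\star)}{f_i(X_{1,i};\theta)} .$$

**A3** a) The map $\theta\mapsto f_i(\cdot\,;\theta)$ is differentiable pointwise and in $L^1$. Its $L^1$ derivative is Lipschitz near $\theta^\star$.

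b) $V$ is finite and differentiable, $\nabla V=-h$, and each $h_i$ is Lipschitz.

c) $V$ vanishes only at $\theta^\star$, its level sets are compact, and $\liminf_{|\theta|\to\infty}|h(\theta)|>0$.

d) $h_i(\theta)=-\mathcal I_i(\theta-\theta^\star)+O(|\theta-\theta^\star|^2)$ near $\theta^\star$, and $\sum_i\mathcal I_i$ is positive definite.

e) $|s_i(\theta;x)|\le\Psi_i(x)(1+|h(\theta)|)$, where $\Psi_i(X_{1,i})$ has moments of all orders.

No single node has to identify $\theta^\star$. The mean field $h$ may be unbounded and may have other roots. On the other hand, correct marginals, moments of all orders and the lower bound on $|h|$ at infinity are not required in [3].

## 3. CONVERGENCE ANALYSIS

### 3.1. Notations

Symmetric matrices are compared in the positive semidefinite order. Let $\mathcal U$ be the set of families $g=(g_1,\dots,g_N)$ of $\mathbb R^d$-valued functions such that each $g_i(X_{1,i})$ is centered, belongs to $L^4$, and

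$$\sum_i\mathbb E\left[g_i(X_{1,i})\,s_i^{\star T}\right]=I_d.\tag{4}$$

Write $g(x):=\sum_ig_i(x_i)$. Extend $(X_n)$ to $n\in\mathbb Z$ and put

$$\Upsilon(g):=\sum_{j\in\mathbb Z}\mathbb E\left[g(X_0)g(X_j)^T\right].$$

This is the asymptotic covariance obtained by linearizing the estimating equation $\sum_{n}\sum_i\big(g_i(X_{n,i})-\int g_if_i(\cdot\,;\theta)\big)=0$. The product likelihood corresponds to $g_i=(\sum_j\mathcal I_j)^{-1}s_i(\theta^\star;\cdot)$.

By Lemma 1 below, there is a unique matrix $\Upsilon_\star$ such that $\Upsilon(g)\ge\Upsilon_\star$ for all $g\in\mathcal U$ and $\Upsilon(g)\to\Upsilon_\star$ along some sequence in $\mathcal U$.

### 3.2. Convergence result

**Theorem 1** *Under* **A1**–**A3**, *the following holds for every node $i$.*

*a) Almost surely, $\theta_{n,i}\to\theta^\star$, and $v_{m,i}=\kappa_{m,i}=0$ for all large $m$.*

*b) $\sqrt n\,(\hat\theta_{n,i}-\theta^\star)$ converges in distribution to $\mathcal N(0,\Upsilon_\star)$.*

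Theorem 1 places no restriction on the dependence between simultaneous observations. A joint density need not exist, and $\Upsilon_\star$ may be singular. The result is asymptotic: the exponents were chosen to simplify the proof, and we make no finite-sample claim.

## 4. COMPARISON WITH A FUSION CENTER

Suppose now that $(X_n)$ is a Markov chain. A *regular family* $\mathbf P$ is a family of laws $P_\theta$ for $(X_1,X_2)$, defined for $\theta$ near $\theta^\star$, with the following properties:

- $P_\theta$ has a positive density, and $P_{\theta^\star}$ is the true law.
- Under $P_\theta$, $X_1$ and $X_2$ have the same law $\pi_\theta$, whose marginals are the $f_i(\cdot\,;\theta)$.
- The family is differentiable in quadratic mean (DQM) at $\theta^\star$.

Each $P_\theta$ defines a stationary Markov chain. We call the family *i.i.d.* if $P_\theta=\pi_\theta\otimes\pi_\theta$.

**A4** a) $(X_n)$ is a Markov chain. There exist a regular family, a constant $c>0$ and a product probability $\nu=\nu_1\otimes\dots\otimes\nu_N$ with positive density such that $P_\theta\ge c\,\nu\otimes\nu$ for $\theta$ near $\theta^\star$.

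b) The maximal correlation between $X_1$ and $X_2$ is less than one. So is the maximal correlation between $X_{1,i}$ and $(X_{1,j})_{j\ne i}$, for each $i$.

Let $L\ge0$ be a bounded, continuous, even loss function with convex sublevel sets. For estimators $T_n$ based on all of $X_1,\dots,X_n$, possibly randomized, define

$$\mathcal R(T,\mathbf P):=\sup_{\mathcal T\subset\mathbb R^d\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}\ \mathbb E_{\theta^\star+t/\sqrt n}\,L\big(\sqrt n(T_n-\theta^\star)-t\big).$$

**Theorem 2** *Assume* **A1**–**A4**, *and let $Z\sim\mathcal N(0,\Upsilon_\star)$.*

*a) For every node $i$ and every regular family, $\mathcal R(\hat\theta_{\cdot,i},\mathbf P)=\mathbb EL(Z)$.*

*b) Every estimator satisfies $\sup_{\mathbf P}\mathcal R(T,\mathbf P)\ge\mathbb EL(Z)$, where the supremum is over regular families. If the family in* **A4***a) is i.i.d., the supremum may be restricted to i.i.d. families.*

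**Nonlinear sensors.** Let $X_n=\mathsf c(\theta^\star)+\varepsilon_n$, where each node knows its own block of $\mathsf c$ and the non-degenerate Gaussian law of its own noise. Suppose that $\mathsf c$ is smooth, has rank $d$ at $\theta^\star$, takes the value $\mathsf c(\theta^\star)$ only once, and coincides with an injective linear map outside a compact set. Then **A3** holds, and $V$ may have many local minima. Theorem 1 covers every stationary, geometrically β-mixing noise with these marginals. Assumption **A4** holds, for instance, for a stable Gaussian vector autoregression of order one with nonsingular innovations.

**A sensor whose likelihood is flat.** Take $N=2$, $d=1$ and i.i.d. observations $X_{n,1}=\theta^\star+Z_n$ and $X_{n,2}=\tau(Z_n')$. Here $Z_n,Z_n'$ are jointly Gaussian and standard, with correlation $r\in(-1,1)$. The map $\tau$ is an unknown Borel bijection preserving $\mathcal N(0,1)$. The product likelihood ignores node 2 and gives variance $1$.

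Every $g\in\mathcal U$ satisfies $\mathbb E[g(X_n)(Z_n-rZ_n')]=1-r^2$, and $Z_n-r\tau^{-1}(X_{n,2})$ defines an element of $\mathcal U$. By Cauchy-Schwarz, $\Upsilon_\star=1-r^2$, which can be arbitrarily small. Thus node 2 learns to cancel the noise of node 1 without receiving its observations. This happens even when the two observations are uncorrelated, as they are if $\tau$ changes the sign outside a suitable symmetric interval.

## 5. PROOF OF THEOREM 1

We take $\theta^\star=0$. Omitting the node index means stacking the $N$ blocks. For a stacked vector $y\in\mathbb R^{dN}$, $\langle y\rangle$ is the average of its blocks and $J^\perp y:=y-\mathbb 1\otimes\langle y\rangle$. Set

$$x_m:=\langle a_m\rangle,\qquad\Delta_m:=|J^\perp a_m|,\qquad\Gamma_m:=2m^{-3/5}.$$

Since the matrices $W_n$ preserve averages,

$$x_{m+1}=x_m+\langle\kappa_m\rangle+\Gamma_m\left(\langle v_m\rangle+B_m^T\bar u_m/N\right).\tag{5}$$

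Let $\mathcal G_m$ be generated by the observations, gossip matrices and Gaussian draws of the windows before $m$. It determines $a_m$, $v_m$, $B_m$ and the set of nodes that jump in window $m$.

We write $y_m\prec c_m$, or $y_m=O_\prec(c_m)$, if almost surely $|y_m|=O(m^\epsilon c_m)$ for every $\epsilon>0$. By Borel-Cantelli, this holds if $\|y_m/c_m\|_p=O(m^\epsilon)$ for all $p$ and $\epsilon$. Uniform bounds of this kind also control a maximum over the window. Positive constants $c,C$ may change from line to line, and "large $m$" refers to an almost surely finite threshold.

### 5.1. Preliminary results

We use three standard consequences of **A2** [6, Chapter 1]. For centered real functions $g,g'$, every $p\ge2$ and some $\varrho<1$,

$$|\mathbb E\,g(X_0)g'(X_j)|\le C\varrho^{|j|}\|g\|_4\|g'\|_4,\qquad\Big\|\sum_{j\le n}g(X_j)\Big\|_p\le C_p\sqrt n\,\|g\|_{2p}.\tag{6}$$

The third is Berbee's coupling. On an enlarged space, a block of observations starting $j$ steps after a given time has a copy which is independent of the past up to that time, and which differs from the block with probability at most $C\varrho^j$.

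Let $\Phi_n:=(\phi_i(X_{n,i})-\mu_i(0))_i$ and $G:=(G_i(0))_i$. Let $\Sigma:=\sum_{j\in\mathbb Z}\mathbb E[\Phi_0\Phi_j^T]$, a bounded nonnegative operator on $(\ell^2)^N$. Linear combinations of indicators of boxes are dense in $L^4$ of any probability law. Hence $Ge=0$ implies $e^Ts_i^\star=0$ for all $i$, and **A3**d) gives $G^TG>0$. Define the deterministic quantities

$$\Lambda_m:=\Sigma/N+\lambda_mI,\quad C_m:=\lambda_m^3\Lambda_m^{-1}G,\quad A_m:=C_m^TG/N,\quad R_m:=C_mA_m^{-1}/N .$$

The matrix $A_m$ is symmetric and $R_m^TG=I_d$. Since $\lambda_mI\le\Lambda_m\le CI$, and by the resolvent identity,

$$|C_m|\le C\lambda_m^2,\qquad A_m\ge c\lambda_m^3I_d,\qquad|C_{m+1}-C_m|+|A_{m+1}^{-1}-A_m^{-1}|\prec m^{-1}.\tag{7}$$

Define $g^{(m)}\in\mathcal U$ by $g^{(m)}_i:=R_{m,i}^T(\phi_i-\mu_i(0))$.

**Lemma 1** *The matrices $\Upsilon(g^{(m)})$ converge to a matrix $\Upsilon_\star$ such that $\Upsilon(g)\ge\Upsilon_\star$ for all $g\in\mathcal U$. Moreover, $(R_m-R_l)^T\Sigma(R_m-R_l)\to0$ as $m,l\to\infty$.*

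*Proof.* If $R^TG=I_d$, then $(R-R_m)^T\Lambda_mR_m=0$. Therefore

$$R^T\Sigma R+N\lambda_mR^TR\ \ge\ \Upsilon_m:=NR_m^T\Lambda_mR_m .$$

It follows that $\Upsilon_m$ decreases to a limit $\Upsilon_\star$, and that $R^T\Sigma R\ge\Upsilon_\star$ for every such $R$. In particular $\Upsilon_\star\le R_m^T\Sigma R_m=\Upsilon(g^{(m)})\le\Upsilon_m$. Taking $R=(R_m+R_l)/2$ and using the parallelogram identity gives

$$(R_m-R_l)^T\Sigma(R_m-R_l)\le2\Upsilon_m+2\Upsilon_l-4\Upsilon_\star\to0 .$$

Finally, let $g\in\mathcal U$, and approximate each $g_i$ in $L^4$ by combinations of centered indicators. By (6), this produces matrices $R$ with $R^TG\to I_d$ and $R^T\Sigma R\to\Upsilon(g)$. Applying the lower bound to $R(G^TR)^{-1}$ yields $\Upsilon(g)\ge\Upsilon_\star$. ∎

**Lemma 2** *Let $\alpha_m$ be a positive multiple of $m^{-b}$, with $0<b<1$.*

*a) If $y_m\ge0$ and $y_{m+1}\le(1-c\alpha_m\lambda_m^3)y_m+\alpha_mO_\prec(m^{-s})$ for large $m$, then $y_m\prec m^{-s}$.*

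*b) Let $T_m$ be deterministic bounded operators on a Hilbert space, with $\|T_m\|\le1-c\alpha_m\lambda_m^3$ for large $m$. Let $\xi_m$ be martingale differences that are $O(m^{-s})$ in every $L^p$. If $\zeta_1=0$ and $\zeta_{m+1}=T_m\zeta_m+\alpha_m\xi_m$, then $\zeta_m\prec\alpha_m^{1/2}m^{-s}$.*

*Proof.* a) We have $m\alpha_m\lambda_m^3\to\infty$. Hence, for each $\epsilon>0$, the sequence $Km^{\epsilon-s}$ is a supersolution beyond an index that does not depend on $K\ge1$. Choose $K$ so that it dominates $y_m$ at that index.

b) Burkholder's inequality gives $\|\zeta_m\|_p^2\le C_py_m$, where $y_1=0$ and $y_{m+1}=\|T_m\|^2y_m+\alpha_m^2\|\xi_m\|_p^2$. Apply a). ∎

Let $\Xi_m$ be the sum of the $\Phi_n$ over window $m$.

**Lemma 3** *The variables $\Xi_m$, $F_m$ and the partial sums of the $\Phi_n$ within window $m$ are $O(\sqrt m)$ in every $L^p$. Moreover,*

$$\mathbb E[\Xi_m|\mathcal G_m]\prec1,\qquad\mathbb E[F_mF_m^T|\mathcal G_m]-2m\Sigma\prec\sqrt m,$$

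$$\bar s_{m,i}-h_i(a_{m,i})\prec m^{-1/2}\left(1+|h(a_{m,i})|\right).$$

*Proof.* The two halves of the window have equal length, so $F_m$ is the difference between the sums of $\Phi_n$ over them. The first claim follows from (6), applied to each coordinate and summed using the weights $2^{-k}$.

Discard the first $j=\lceil\log^2m\rceil$ observations of the window, and replace the others by a Berbee copy independent of $\mathcal G_m$. The probability that the coupling fails decays faster than any power of $m$. The resulting sums $\Xi_m',F_m'$ differ from $\Xi_m,F_m$ by $O(j)$ in every $L^p$. They satisfy $\mathbb E\Xi_m'=0$ and, by (6), $\mathbb E[F_m'F_m'^T]=2m\Sigma+O(j)$. This proves the two bounds on conditional expectations.

The function $(s_i(a;\cdot)-h_i(a))/(1+|h(a)|)$ is centered and bounded by $\Psi_i+\mathbb E\Psi_i$, uniformly in $a$. Take $a=a_{m,i}$ and apply (6) to the copy, conditionally on $\mathcal G_m$. The sum over the copy is then $O(\sqrt m)$ in $L^p$. By Hölder's inequality, the discarded terms and the failure of the coupling contribute $O(j)$. ∎

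Finally, put $\omega_{n,k}:=\|W_n\cdots W_k-\mathbb 1\mathbb 1^T/N\|\le1$. For $y\perp\mathbb 1$, **A1** gives $\mathbb E|W_1y|^2\le\rho|y|^2$. Hence, for $p\ge2$ and $l<n$,

$$\mathbb E\,\omega_{n,k}^p\le N\rho^{n-k+1},\qquad|J^\perp\theta_n|\le\omega_{n,l+1}|J^\perp\theta_l|+\sum_{k=l+1}^n\omega_{n,k}|\tilde\theta_k-\theta_{k-1}|.\tag{8}$$

### 5.2. Stability and consistency

**Lemma 4** *Almost surely, there are finitely many jumps and $\theta_n\to0$. Moreover, $x_m\prec m^{-1/3}$, and $|J^\perp\theta_n|\prec m^{-8/5}$ uniformly over window $m$.*

*Proof. Step 1: a Lyapunov inequality.* Put

$$z_m:=\big|v_m-(h_i(x_m))_i\big|+\sqrt m\,\Delta_m,\qquad H_m:=1+|h(x_m)|,\qquad U_m:=V(x_m)+z_m^2 .$$

By **A3**e), $|v_m|\le C(z_m+H_m)$. Also $|B_{m,i}^Tu_{n,i}|\le2\lambda_m$. Thus (5) reads

$$x_{m+1}=x_m'+\langle\kappa_m\rangle,\qquad x_m':=x_m+\Gamma_m(h(x_m)+e_m),\qquad|e_m|\le z_m+2\lambda_m .$$

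Almost surely, $|\kappa_{2^k}|\le k$ for large $k$. Apply (8) to window $m$. The coefficient of the initial disagreement and of the jump decays faster than any power of $m$, and the sum of all coefficients is $O_\prec(1)$. So, for large $m$,

$$\Delta_{m+1}\le m^{-2}(\Delta_m+1)+m^{-3/2}(z_m+H_m).$$

By (3), Lemma 3 and **A3**b),

$$|v_{m+1,i}-h_i(x_{m+1})|\le\delta_m\left(2+|h(a_{m,i})|\right)+C\Delta_m+C|x_{m+1}-x_m| .$$

These bounds give

$$z_{m+1}\le z_m'+C|\kappa_m|,\qquad z_m':=C\delta_m(z_m+H_m).\tag{9}$$

Since $\nabla V=-h$ is Lipschitz, $V(x_m')\le V(x_m)-\Gamma_m|h(x_m)|^2/2+C\Gamma_m|e_m|^2$ for large $m$. As $\delta_m^2=o(\Gamma_m\lambda_m^2)$, we obtain

$$U_m':=V(x_m')+z_m'^2\ \le\ U_m-\tfrac14\Gamma_m\left(|h(x_m)|^2+z_m^2\right)+C\Gamma_m\lambda_m^2.\tag{10}$$

The square root of a nonnegative function with Lipschitz gradient is Lipschitz. Therefore

$$\sqrt{U_{m+1}}\le\sqrt{U_m'}+C|\kappa_m|.\tag{11}$$

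*Step 2: return to a compact set.* By **A3**c), there is a level $U^+$ such that $|h(x)|^2+z^2\ge c$ whenever $V(x)+z^2\ge U^+-1$. By (10), $U_m'\le\max(U_m-c\Gamma_m,U^+)$ for large $m$. Jumps occur only at powers of two, so (11) gives $U_{2^k+1}=O(k^4)$. The sum of $\Gamma_m$ over $2^k<m<2^{k+1}-1$ is of order $2^{2k/5}$. Consequently, for large $k$,

$$U_{2^k-1}\le U^+\quad\text{and}\quad U_{2^k}\le U^+.\tag{12}$$

*Step 3: a trap around $0$.* By **A3**c-d), there is $U^->0$ such that $|h(x)|^2\ge cV(x)$ and $V(x)\ge c|x|^2$ on $\{V\le U^-\}$. If $m$ is large, $U_m\le U^-$ and $\kappa_m=0$, then (10) gives

$$U_{m+1}\le(1-c\Gamma_m)U_m+C\Gamma_m\lambda_m^2\le U^- .$$

Suppose that $U_{2^k+2}\le U^-$ for one sufficiently large $k$. Iterating, we find $U_m=O(\lambda_m^2)$ at $m=2^{k+1}-1$. Since

$$\bar u_{m,i}=\Xi_{m,i}/(2m)+\mu_i(0)-\mu_i(a_{m,i}),\tag{13}$$

we get $|\bar u_{m,i}|=O(\lambda_m)<\lambda_m^{1/2}$. Thus no node jumps in window $2^{k+1}$. By induction, no node ever jumps again, and $U_m\to0$.

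*Step 4: the trap is reached.* Choose $r>0$ such that $V\le U^-/2$ on $\{|x|\le r\}$. For $m=2^k$, let $E_k$ be the event $|x_m+\langle\kappa_m\rangle|\le r$. By (12), the sequence $x_{2^k}$ is bounded. There are two cases.

- For those $k$ at which some node jumps, $\langle\kappa_m\rangle$ is conditionally centered Gaussian, with covariance between $N^{-2}I_d$ and $N^{-1}I_d$. Hence $\mathbb P(E_k|\mathcal G_m)$ is bounded away from zero.
- Along those $k$ at which no node jumps, (13) and Lemma 3 give $\mu_i(a_{m-1,i})\to\mu_i(0)$ for all $i$. Also $a_{m-1,i}-x_m\to0$ by (12). The map $x\mapsto(\mu_i(x))_i$ is continuous. It takes the value $(\mu_i(0))_i$ only at $0$, by **A3**c) and because boxes determine a law. Hence $x_m\to0$ along these $k$, and $\mathbb P(E_k|\mathcal G_m)=1$ for the large ones.

By Lévy's conditional Borel-Cantelli lemma, infinitely many $E_k$ occur. On $E_k$, (9) and (12) give $z_{m+1}=O(k)$, then $z_{m+2}=O(k\delta_m)$ and $|x_{m+2}|\le r+O(k\Gamma_m)$. So $U_{m+2}\le U^-$ if $k$ is large, and Step 3 applies.

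*Step 5: first rates.* The jumps are now finite in number, and $v_m$ is bounded. Hence $|\tilde\theta_k-\theta_{k-1}|\le K\gamma_k$ for all $k$, with $K$ random and finite. By (8), $|J^\perp\theta_n|$ is at most a random constant times $\sum_{k\le n}\omega_{n,k}\gamma_k$. This sum is $O(\gamma_n)$ in every $L^p$, which proves the bound on the disagreement. The average moves by $O(\Gamma_m)$ within a window, so $\theta_n\to0$.

By (9), $z_m=O(\delta_m)$. By (13) and **A3**a),

$$\bar u_m=\Xi_m/(2m)-Gx_m+O(|x_m|^2+\Delta_m).\tag{14}$$

Since $B_m\to0$, (5) and **A3**d) give $|x_{m+1}|\le(1-c\Gamma_m)|x_m|+C\Gamma_m\delta_m$ for large $m$. Lemma 2a) yields $x_m\prec\delta_m$. ∎

### 5.3. The nodes learn the optimal increments

**Lemma 5** $B_m-C_m\prec m^{-1/3}$.

*Proof.* Consider a window without a jump. The vector $v_m$ contributes equally to the displacement of $\langle\theta_n\rangle$ over the two halves. Therefore

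$$2\langle\theta_{m^2}\rangle-\langle\theta_{m^2-m}\rangle-\langle\theta_{m^2+m}\rangle=m^{-8/5}B_m^TF_m/N .$$

By Lemma 4, every node thus observes the same network-wide quantity, up to a small error:

$$D_{m,i}=B_m^TF_m/N+O_\prec(1).\tag{15}$$

Define

$$\xi_m:=-\frac1{2mN}\left(F_mF_m^T-\mathbb E[F_mF_m^T|\mathcal G_m]\right)B_m .$$

These are martingale differences. They are bounded in every $L^p$, because $|B_m|\le\sqrt N$.

The truncation $K_m$ changes $F_{m,i}$ by $O(1)$ and $G_i(0)$ by $O(1/m)$. Also $G_i(a_{m,i})-G_i(0)\prec m^{-1/3}$. By (15) and Lemma 3, the stacked matrix inside the brackets of (2) is therefore

$$\tilde B_{m+1}=C_m+(I-\beta_m\Lambda_m)(B_m-C_m)+\beta_m\xi_m+\beta_mO_\prec(m^{-1/3}).$$

Let $\zeta_1=0$ and $\zeta_{m+1}=(I-\beta_m\Lambda_m)\zeta_m+\beta_m\xi_m$. For large $m$ we have $\|I-\beta_m\Lambda_m\|\le1-\beta_m\lambda_m$, so Lemma 2b) gives $\zeta_m\prec m^{-1/3}$.

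By (7), each block of $C_{m+1}+\zeta_{m+1}$ eventually lies in the ball of radius $\lambda_{m+1}$. Projecting onto this ball cannot increase the distance to such a block. Thus $y_m:=|B_m-C_m-\zeta_m|$ satisfies

$$y_{m+1}\le(1-\beta_m\lambda_m)y_m+\beta_mO_\prec(m^{-1/3})+|C_{m+1}-C_m| .$$

The last term is $O_\prec(m^{-1})=\beta_mO_\prec(m^{-1/3})$. Lemma 2a) completes the proof. ∎

### 5.4. The likelihood term vanishes

By (14) and Lemmas 4 and 5,

$$\frac{B_m^T\bar u_m}{N}=-A_mx_m+\frac{B_m^T\Xi_m}{2mN}+r_m,\qquad r_m\prec m^{-1/3}|x_m|+m^{-8/5}.\tag{16}$$

Since $a_{m-1,i}-x_m=O(\Gamma_m)$ and $|x_m|^2\prec m^{-2/3}$, Lemma 3 and **A3**d) give

$$\bar s_{m-1,i}=-\mathcal I_ix_m+O_\prec(m^{-1/2}).\tag{17}$$

By (3), $v_{m,i}=\chi_{m,i}\bar s_{m-1,i}$ for some $\chi_{m,i}\in[0,1]$. Substituting in (5), we obtain

$$x_{m+1}=x_m-\Gamma_m\Big(A_m+\frac1N\sum_i\chi_{m,i}\mathcal I_i\Big)x_m+\Gamma_mO_\prec(m^{-1/2}).$$

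Whatever the $\chi_{m,i}$ are, the matrix in parentheses is symmetric, bounded, and at least $c\lambda_m^3I_d$. Lemma 2a) gives $x_m\prec m^{-1/2}$. By (17), $|\bar s_{m,i}|<\delta_m$ for large $m$, so $v_m=0$ eventually. With Lemma 4, this proves Theorem 1a).

### 5.5. Asymptotic normality

For large $m$, we now have

$$x_{m+1}=(I_d-\Gamma_mA_m)x_m+\Gamma_m\Big(\frac{B_m^T\Xi_m}{2mN}+r_m\Big),\tag{18}$$

with $r_m\prec m^{-5/6}$. By Lemma 3, $B_m^T\Xi_m/(2mN)$ is the sum of a martingale difference which is $O(m^{-1/2})$ in every $L^p$ and a term $O_\prec(m^{-1})$. Apply Lemma 2b) to the recursion driven by this martingale difference, and Lemma 2a) to the difference between that recursion and $x_m$. This gives $x_m\prec m^{-4/5}$. By (16), it follows that $r_m\prec m^{-17/15}$.

Rearranging (18),

$$2m\,x_m=R_m^T\Xi_m+\frac{A_m^{-1}(B_m-C_m)^T}{N}\,\Xi_m+2mA_m^{-1}r_m-m^{8/5}A_m^{-1}(x_{m+1}-x_m).$$

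We sum over $m\le M$ and show that the last three terms contribute $o_P(M)$. The finitely many windows in which (18) fails contribute $O(1)$.

- In the second term, the coefficient of $\Xi_m$ is $\mathcal G_m$-measurable and $O_\prec(m^{-1/3})$. Setting it to zero when its norm exceeds $m^{-1/4}$ changes finitely many terms. The martingale part of the resulting sum is $O(M^{3/4})$ in $L^2$. Its predictable part is $O_\prec(M^{3/4})$ by Lemma 3.
- The third term sums to $O_\prec(M^{13/15})$.
- The fourth term sums to $O_\prec(M^{4/5})$, by summation by parts and (7).

Uniformly over window $m$, (1) and Lemmas 3 and 4 give

$$\theta_{n,i}-x_m\prec m^{-8/5}\left(\sqrt m+m|x_m|\right)\prec m^{-11/10}.$$

These differences sum to $O_\prec(M^{9/10})$. An incomplete last window contributes $O_\prec(M^{1/5})$. If $M$ is the number of complete windows at time $n$, then $M\sim\sqrt n$, and we conclude that

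$$\sqrt n\,\hat\theta_{n,i}=n^{-1/2}\sum_{m\le M}R_m^T\Xi_m+o_P(1).$$

By (6), $\mathbb E[\Xi_m\Xi_m^T]=2m\Sigma+O(1)$ and $\sum_{m'\ne m}|\mathbb E[\Xi_m\Xi_{m'}^T]|=O(1)$. The matrices $R_m$ are deterministic and $R_m\prec1$. Hence, for fixed $l$,

$$\mathbb E\Big|\sum_{m\le M}(R_m-R_l)^T\Xi_m\Big|^2=\sum_{m\le M}2m\operatorname{tr}\left[(R_m-R_l)^T\Sigma(R_m-R_l)\right]+o(n).$$

With Lemma 1, this shows that for every $\epsilon>0$,

$$\lim_{l\to\infty}\limsup_n\ \mathbb P\Big(\Big|\sqrt n\,\hat\theta_{n,i}-n^{-1/2}\sum_{j\le n}g^{(l)}(X_j)\Big|>\epsilon\Big)=0.\tag{19}$$

The function $g^{(l)}$ is bounded. By the central limit theorem for bounded, geometrically mixing stationary sequences [6], its normalized sum converges in distribution to $\mathcal N(0,\Upsilon(g^{(l)}))$. Since $\Upsilon(g^{(l)})\to\Upsilon_\star$, (19) proves Theorem 1b). ∎

## 6. PROOF OF THEOREM 2

We keep $\theta^\star=0$, and write $P$ and $\pi$ for the true laws of $(X_1,X_2)$ and $X_1$.

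### 6.1. Regular families

Let $S$ be the score of a regular family. The score of a marginal law is the conditional expectation of $S$. So there is one function $\bar S$ such that

$$\mathbb E[S|X_1]=\bar S(X_1),\qquad\mathbb E[S|X_2]=\bar S(X_2),\qquad\mathbb E[\bar S(X_1)|X_{1,i}]=s_i^\star .$$

The transition density is DQM, in mean under $\pi$, with score $S^c:=S-\bar S(X_1)$. To see this, let $p_\theta$ be the density of $P_\theta$ and regard $e_\theta(x):=\sqrt{p_\theta(x,\cdot)}$ as a vector in $L^2$. The root of the transition density is $e_\theta/|e_\theta|$, and

$$|e_0|\,\big|\,e_\theta/|e_\theta|-e_0/|e_0|\,\big|\le2|e_\theta-e_0| .$$

The claim follows from the chain rule along almost everywhere convergent subsequences of difference quotients, together with Vitali's theorem.

We use two classical results. First, a family of stationary Markov chains with positive densities, DQM transitions and initial laws continuous in total variation is locally asymptotically normal at an ergodic member [15, Chapter 2]. Its central sequence is $n^{-1/2}\sum_jS^c(X_j,X_{j+1})$ and its information is $\mathcal J=\mathbb E[S^cS^{cT}]$. Second, if $\mathcal J$ is nonsingular, the local asymptotic minimax theorem [16, Theorem 3.11.5] states that every estimator satisfies

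$$\mathcal R(T,\mathbf P)\ge\int L\,d\mathcal N(0,\mathcal J^{-1}).\tag{20}$$

Let $Q$ be the transition operator of the true chain. By **A4**b), its norm on centered functions of $L^2(\pi)$ is less than one. For centered $g\in L^2(\pi)^d$, put

$$u:=\sum_{j\ge0}Q^jg,\qquad\tilde g:=u(X_2)-Qu(X_1).$$

The partial sums of $g(X_j)$ differ by $O(1)$ in $L^2$ from those of the martingale differences $\tilde g(X_j,X_{j+1})$. Thus $\Upsilon(g)=\mathbb E[\tilde g\tilde g^T]$, which is continuous in $g\in L^2(\pi)^d$. If $g=\sum_ig_i$ with $g_i\in L^2$, then

$$\mathbb E[\tilde g\,S^{cT}]=\mathbb E[\tilde g\,S^T]=\mathbb E\left[(u-Qu)(X_1)\bar S(X_1)^T\right]=\sum_i\mathbb E\left[g_i(X_{1,i})s_i^{\star T}\right].\tag{21}$$

For $g=g^{(l)}$ the right side is $I_d$. In particular, $\mathcal J$ is nonsingular.

By the martingale central limit theorem and Le Cam's third lemma, $n^{-1/2}\sum_{j\le n}g^{(l)}(X_j)$ converges to $\mathcal N(t,\Upsilon(g^{(l)}))$ under the parameter $t/\sqrt n$. By contiguity, (19) also holds under this parameter. Hence $\sqrt n\,\hat\theta_{n,i}-t$ converges to $\mathcal N(0,\Upsilon_\star)$ for every $t$. This proves a).

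### 6.2. Least favorable families

**Lemma 6** *Suppose that the maximal correlation $r$ between $Y$ and $Y'$ is less than one. If $u,u'$ are measurable and $u(Y)+u'(Y')\in L^2$, then $u(Y)\in L^2$.*

*Proof.* Let $Y''$ be a conditionally independent copy of $Y$ given $Y'$, and let $u_K$ be $u$ clipped to $[-K,K]$. Then

$$2(1-r^2)\operatorname{Var}u_K(Y)\le\mathbb E\,(u_K(Y)-u_K(Y''))^2\le\mathbb E\,(u(Y)-u(Y''))^2\le4\,\mathbb E\,(u(Y)+u'(Y'))^2 .$$

The variances are thus bounded in $K$. Fatou's lemma, applied to the difference of two independent copies of $u_K(Y)$, gives the result. ∎

Take the family of **A4**a). Call *interaction* a function $\prod_{i\in I}\alpha_i(x_i)$, where $|I|\ge2$ and each $\alpha_i$ is bounded and $\nu_i$-centered. By the tensor product decomposition of $L^2(\nu)$, a function orthogonal to all interactions is a sum of functions of single coordinates. Let $\mathcal D$ be the linear span of the following functions of $(x,y)$:

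(i) $\alpha(x)\alpha'(y)$, where $\alpha,\alpha'$ are bounded and $\nu$-centered;

(ii) $\alpha(x)+\alpha(y)$, where $\alpha$ is an interaction.

For $\psi\in\mathcal D^d$, define

$$P_\theta^\psi:=P_\theta+(\theta^T\psi)\,\nu\otimes\nu .$$

For small $\theta$ this is a probability law with positive density. Terms of type (i) change neither the law of $X_1$ nor that of $X_2$. Terms of type (ii) change both laws equally and preserve the marginal at each node.

Let $w$ be the density of $\nu\otimes\nu$. Since $p_\theta\ge cw$,

$$\sqrt{p_\theta+\theta^T\psi w}=\sqrt{p_\theta}+\frac{\theta^T\psi w}{2\sqrt{p_\theta}}+O(|\theta|^2\sqrt w).$$

Also $w/\sqrt{p_\theta}\to w/\sqrt{p_0}$ in $L^2$, by dominated convergence. So $(P_\theta^\psi)$ is a regular family. With $q:=w/p_0\le1/c$, its transition score is $S^c+q\psi-\mathbb E[q\psi|X_1]$.

From each component of $S^c$, subtract its projection in $L^2(P)$ onto the closure of $\{q\psi-\mathbb E[q\psi|X_1]:\psi\in\mathcal D\}$. Call the result $S_\star$, and put

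$$\mathcal J_\star:=\mathbb E[S_\star S_\star^T]=\mathbb E[S_\star S^{cT}].$$

By construction, $S_\star$ is an $L^2$ limit of transition scores of regular families. Passing to the limit in (21) gives $\mathbb E[\tilde g^{(1)}S_\star^T]=I_d$, so $\mathcal J_\star$ is nonsingular. Passing to the limit in (20) gives

$$\sup_{\mathbf P}\mathcal R(T,\mathbf P)\ge\int L\,d\mathcal N(0,\mathcal J_\star^{-1}).\tag{22}$$

It remains to compare $\mathcal J_\star^{-1}$ with $\Upsilon_\star$. We have $S_\star\in L^2(\nu\otimes\nu)$ and $\mathbb E[S_\star|X_1]=0$. The orthogonality relations defining $S_\star$ therefore read

$$\int S_\star\,\psi\;d(\nu\otimes\nu)=0\qquad(\psi\in\mathcal D).$$

Functions of type (i) show that $S_\star(x,y)=u(y)-u'(x)$ almost everywhere. By Lemma 6, $u$ and $u'$ belong to $L^2(\pi)$. Hence $u'=Qu$, and we may take $u$ centered.

Functions of type (ii) then show that $g:=u-Qu$ is orthogonal in $L^2(\nu)$ to every interaction. Hence $g(x)=\sum_ig_i(x_i)$. By Lemma 6 again, each $g_i(X_{1,i})$ belongs to $L^2$, and we may center it.

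Thus $S_\star=\tilde g$. By (21),

$$\Upsilon(g)=\mathcal J_\star=\sum_i\mathbb E\left[g_i(X_{1,i})s_i^{\star T}\right].$$

So $\mathcal J_\star^{-1}g$ satisfies (4) and has long-run covariance $\mathcal J_\star^{-1}$. After truncation, centering and renormalization, it is an $L^2$ limit of elements of $\mathcal U$. Lemma 1 gives $\mathcal J_\star^{-1}\ge\Upsilon_\star$. By Anderson's inequality, the right side of (22) is at least $\mathbb EL(Z)$.

If the family in **A4**a) is i.i.d., then $\pi_\theta\ge c\nu$. We use instead the i.i.d. families with one-step law $\pi_\theta+(\theta^T\alpha)\nu$, where the components of $\alpha$ are linear combinations of interactions. All transition scores are then functions of $X_2$ alone. The residual of the projection is $S_\star=g(X_2)=\tilde g$, with $g$ orthogonal in $L^2(\nu)$ to all interactions. The rest of the argument is unchanged. This proves b). ∎
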